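# From the limit law to exact posterior draws of species variety under Gibbs-type priors of positive index

Claude

*Autonomous unpublished manuscript*

**Abstract:** Given a sample of size $n$, let $K_{n,m}$ be the number of new species in $m$ further observations. For priors in the Poisson-Gamma class with index $\alpha\in(0,1)$, Favaro and James represented the large $m$ limit of $K_{n,m}/m^\alpha$ as a scale mixture over a latent variable, and proposed to simulate this limit in place of the posterior distribution. We show that the approximation can be dispensed with. We give a mixture representation that is exact for every $m$. We then prove that one draw of the same latent variable can be turned into an exact posterior draw of $K_{n,m}$, with an expected number of real-arithmetic operations bounded in terms of $\alpha$ alone. For an arbitrary Gibbs-type prior with $\alpha\in(0,1)$, one draw of the limiting variable can be turned into an exact joint draw of $K_{n,m}$ and the first $l$ frequency counts. The expected cost then has a bound that depends on $\alpha$, $l$, the data and that draw, but not on $m$.

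**MSC 2020 subject classifications:** Primary 62F15, 60G57; secondary 65C10.
**Keywords and phrases:** Bayesian nonparametric inference, exact simulation, Gibbs-type priors, normalized generalized Gamma prior, Sibuya distribution, two parameter Poisson-Dirichlet prior.

## 1. Introduction

A basic question in ecology, genomics and linguistics is how many species, so far unseen, would appear if sampling were continued. In the Bayesian nonparametric formulation of Lijoi et al. [21], the observations $\mathbf X_n=(X_1,\dots,X_n)$ follow the model

$$X_i\,|\,\tilde Q\overset{\rm iid}{\sim}\tilde Q,\qquad \tilde Q\sim\Pi,$$

where $\Pi$ is a Gibbs-type prior in the sense of Gnedin and Pitman [17]. We assume throughout that its index $\alpha$ lies in $(0,1)$. One wishes to predict the number $K_{n,m}$ of new species among $X_{n+1},\dots,X_{n+m}$, and the number $M_{n,m}(l)$ of species with frequency $l$ among all $n+m$ observations. Formulae for their posterior distributions are given in [21] and in Favaro et al. [16], but they are hard to evaluate when $m$ is large.

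The usual remedy is to let $m\to\infty$. This was done by Favaro et al. [14] for the two parameter Poisson-Dirichlet (PD) prior, and by Favaro et al. [15] for the normalized generalized Gamma (GG) prior. Theorem 1 of Favaro and James [13] covers the Poisson-Gamma (PG) class of James [18]. It identifies the limits of $K_{n,m}/m^\alpha$ and $M_{n,m}(l)/m^\alpha$ as scale mixtures over a latent variable $U$, so that they can be simulated at a cost unrelated to $m$. The accuracy of the resulting inference was left open there.

Later work has extended and refined the approximation. Rigon et al. [25] state the limit for all Gibbs-type priors. For the PD prior, Dolera and Favaro [11] obtained Berry-Esseen bounds of order $m^{-\alpha}$, and Contardi et al. [6] obtained a Gaussian approximation when $n$, the number of observed species and the prior strength are proportional to $m$. The exact methods in this literature have a cost that grows with $m$. The compound Binomial representation in Balocchi et al. [2] reduces the PD case to a prior sample of size $m$, and the exact sampler in [6] uses $m$ Bernoulli variables. Any method that generates the new species one at a time needs a number of steps of order at least $m^\alpha$.

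In this paper we replace the limit in [13] by an identity valid for every $m$, and we show how to sample from it exactly. In the PG class, given $U$, the expected cost of drawing $K_{n,m}$ is bounded uniformly in $m$, in the data and in the mixing distribution of the prior. Up to a factor depending on $\alpha$, an exact draw therefore costs no more than a draw from the limit. A second theorem covers all Gibbs-type priors with $\alpha\in(0,1)$, together with the frequency counts. It starts from a draw of the limiting variable, and its cost bound is again free of $m$.

Section 2 contains the results and their specialization to the PD and normalized GG priors. Section 3 revisits the linguistic example of [13]. All proofs are in the Appendix.

## 2. Exact posterior distributions under the PG class and beyond

Let $f_\alpha$ be the stable density with Laplace transform $e^{-x^\alpha}$, and let $(x)_i$ be the rising factorial. By Pitman [23] and Theorem 12 in [17], a Gibbs-type prior of index $\alpha$ is specified by the law of a positive random variable $T$. Given $T$, a partition of $\{1,\dots,n\}$ with block sizes $n_1,\dots,n_k$ has probability

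$$\frac{\alpha^kT^{-n}}{f_\alpha(T)}\,\mathcal R_{n-k\alpha}\prod_{r=1}^k(1-\alpha)_{n_r-1},\qquad \mathcal R_\beta=\int_0^T\frac{(T-x)^{\beta-1}}{\Gamma(\beta)}f_\alpha(x)\,dx.\tag{1}$$

Moreover, $K_{n,m}/m^\alpha$ converges almost surely to the $\alpha$-diversity $S=T^{-\alpha}$. From now on $\mathbf X_n$, with $n\ge1$, features $k$ species with frequencies $n_1,\dots,n_k$, and

$$a=n-k\alpha\ \ge\ (1-\alpha)n .$$

Note that $a\ge1$ as soon as one species has been observed twice.

Write $G_\beta$ for a Gamma variable with shape $\beta$ and unit scale, and $\gamma_\beta$ for its density, set to zero on $(-\infty,0]$. Write $\tau_\lambda$ for a tilted stable variable with Laplace transform $\exp\{-\lambda((1+x)^\alpha-1)\}$. Such variables are taken independent given their parameters.

In the PG class, $T$ has density $f_\alpha(t)\int e^{b-b^{1/\alpha}t}F(db)$ for a distribution $F$ on $(0,\infty)$. The latent variable of [13] has law

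$$\mathbb P[U\in du]\propto u^{-a}e^{-u^\alpha}\int_{(0,u^\alpha)}e^b(u-b^{1/\alpha})^{n-1}F(db)\,du.\tag{2}$$

Theorem 1 of [13] says that, given $\mathbf X_n$, one has $K_{n,m}/m^\alpha\to S$ and $M_{n,m}(l)/m^\alpha\to p_lS$, where

$$S=\Big(\frac{U}{\tau_{U^\alpha}+G_a}\Big)^{\alpha},\qquad p_i=\frac{\alpha(1-\alpha)_{i-1}}{i!}.\tag{3}$$

We have rewritten their formula by means of $\tau_{\zeta+G_{a/\alpha}}\overset{d}{=}\tau_\zeta+G_a$. The $p_i$ are the Sibuya probabilities, with $\sum_{i\ge1}p_iz^i=1-(1-z)^\alpha$.

The *configuration* $\mathbf Y_m$ of the additional sample lists the number $B_i$ of new species with frequency $i$, for $i\ge1$, and the number $D_r$ of further observations of the $r$-th old species, for $r\le k$. For any configuration put

$$J=\sum_iB_i,\qquad L=\sum_iiB_i,\qquad N=L+\sum_rD_r .$$

Thus $K_{n,m}=J$ and $M_{n,m}(l)=B_l+\#\{r:n_r+D_r=l\}$.

Let ${\rm po}(\cdot\,;\mu)$ be the Poisson probabilities with mean $\mu$, and let ${\rm nb}(i;\beta,q)=(\beta)_iq^i(1-q)^\beta/i!$. Both vanish at negative integers. For $\lambda>0$ and $q\in(0,1)$, let $\mathsf P_{\lambda,q}$ be the law under which all coordinates are independent, with $B_i\sim{\rm po}(\cdot\,;\lambda p_iq^i)$ and $D_r\sim{\rm nb}(\cdot\,;n_r-\alpha,q)$. Explicitly,

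$$\mathsf P_{\lambda,q}(\mathbf y)=e^{\lambda(1-q)^\alpha-\lambda}(1-q)^aq^N\lambda^Jv(\mathbf y),\qquad v(\mathbf y)=\prod_i\frac{p_i^{B_i}}{B_i!}\prod_r\frac{(n_r-\alpha)_{D_r}}{D_r!}.\tag{4}$$

In particular $\mathsf P_{\lambda,q}(\cdot\,|\,N=m)$ does not depend on $q$. Since $\sum_rD_r\sim{\rm nb}(\cdot\,;a,q)$, the variable $J$ can be drawn from this conditional law by repeating the following *trial* until it succeeds: draw $(J,L)$ under $\mathsf P_{\lambda,q}$, and accept with probability

$$\frac{{\rm nb}(m-L;a,q)}{\max_i{\rm nb}(i;a,q)}.\tag{5}$$

This is an instance of the probabilistic divide-and-conquer method of Arratia and DeSalvo [1] and DeSalvo [7].

We measure cost in the real-arithmetic model of Devroye [8]. Arithmetic, comparison, rounding, evaluating an elementary function or $\Gamma$, and drawing a uniform variable each count as one operation. In this model Gamma, Beta, Poisson and Binomial variables [8], as well as $\tau_\lambda$ (Devroye [10]), can be drawn at an expected cost bounded uniformly in their parameters.

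**Theorem 1.** *Let $\mathbf X_n$ be a sample from a prior in the PG class with parameter $(\alpha,F)$, and let $(U,S)$ be as in (2) and (3). For $m\ge1$, with $G_m$ independent of $(U,S)$, set*

$$\Lambda_m=(U+G_mS^{1/\alpha})^\alpha,\qquad q=\frac{m}{m+a+\alpha U^\alpha}.$$

*(i) For every $m$,*

$$\mathbb P[\mathbf Y_m\in\cdot\,|\,\mathbf X_n]=\mathbb E\big[\mathsf P_{\Lambda_m,q}(\cdot\,|\,N=m)\big],\qquad \mathbb E[K_{n,m}\,|\,\mathbf X_n]=\mathbb E[\Lambda_m-U^\alpha].$$

*(ii) Suppose that $a\ge1$. Draw $\Lambda_m$ once and repeat the trial (5) with $\lambda=\Lambda_m$. The accepted $J$ has the posterior distribution of $K_{n,m}$, and the expected number of trials, given $U$, is at most*

$$3\sqrt{1+\alpha U^\alpha/a}.$$

*(iii) There is an algorithm which, for any $a$, turns one draw of $U$ into an exact posterior draw of $K_{n,m}$. Its expected cost is at most a constant $C_\alpha$, whatever $m$, $\mathbf X_n$, $F$ and the value of $U$.*

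The limit theorem of [13] for $K_{n,m}$ is recovered by letting $m\to\infty$. Indeed, the proof realizes $K_{n,m}$ as a unit rate Poisson process evaluated at $\Lambda_m-U^\alpha$, and $\Lambda_m/m^\alpha\to S$ almost surely.

Part (i) follows quickly from the posterior analysis of James et al. [19]. Related conditioned compound Poisson representations of prior partitions appear in Zhou and Walker [26] and Dolera and Favaro [12]. The main content of the theorem lies in (ii) and (iii). The obstacle is that a single trial involves the frequencies of about $m^\alpha$ species, and it is removed by the next proposition. Constant time generation of sums was studied by Devroye [9] through local limit theorems. Here we need uniformity in $q$, although the mean of the summands diverges as $q\to1$.

**Proposition 1.** *Let $l\ge0$ and $j\ge1$ be integers, and let $q\in(0,1)$. Let $\Sigma_j$ be the sum of $j$ independent variables with probabilities proportional to $p_iq^i$, $i>l$. Then $\Sigma_j$ can be drawn exactly at an expected cost of at most $C_{\alpha,l}$, uniformly in $j$ and $q$.*

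Outside the PG class we condition on the limit $S$ itself. Let $k_l$ be the number of observed species with frequency at most $l$. Their frequencies are regarded as part of the input.

**Theorem 2.** *Let $\mathbf X_n$ be a sample from any Gibbs-type prior with $\alpha\in(0,1)$, and let $m\ge1$ and $l\ge0$.*

*(i) For every $\lambda>0$ and $q\in(0,1)$, on configurations with $N=m$,*

$$\mathbb P[\mathbf Y_m=\mathbf y\,|\,\mathbf X_n,S=s]\ \propto\ \mathsf P_{\lambda,q}(\mathbf y)\ \mathbb E\big[\gamma_{a+m-\alpha J}\big((\lambda/s)^{1/\alpha}-\tau_\lambda\big)\big].\tag{6}$$

*(ii) There is an algorithm which turns one posterior draw of $S$ into an exact posterior draw of $(K_{n,m},M_{n,m}(1),\dots,M_{n,m}(l))$. For every $m$, its expected cost given $S$ is at most*

$$C_{\alpha,l}\Big(k_l+\log(n+1)+\frac{S^{1/(1-\alpha)}}{n}\Big).$$

We close the section with the two standard examples. In both, $S$ has finite moments of all positive orders, so the last bound has a finite posterior expectation.

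Under the PD prior with $\theta>0$, the law (2) gives $U^\alpha\overset d=G_{k+\theta/\alpha}$. Hence the total expected cost of drawing $K_{n,m}$, including $U$, is bounded in terms of $\alpha$ alone. By Jensen's inequality, the mean number of trials in Theorem 1(ii) is at most

$$3\sqrt{(n+\theta)/(n-k\alpha)}.\tag{7}$$

The same holds for $-\alpha<\theta\le0$. Indeed, by Corollary 20 in Pitman [22] and Proposition 21 in Pitman and Yor [24], the posterior is still the mixture used in our proof, with $U^\alpha\overset d=G_{k+\theta/\alpha}$. Taking $n=k=1$ gives a constant expected time generator for the number of blocks of a PD partition, uniformly in its size and in $\theta$.

Under the normalized GG prior, $F$ is a point mass at $b$. Then $U^\alpha$ has a log-concave density proportional to $x^{k-1}\psi(x)^{n-1}e^{-x}$ on $x>b$, where $\psi(x)=1-(b/x)^{1/\alpha}$. It is drawn as in [13], at a cost unrelated to $m$. Concavity gives $(x-b)\psi'(x)\le\psi(x)$, and integration by parts then gives $\mathbb E[U^\alpha-b]\le n+k-1$. So the mean number of trials in Theorem 1(ii) is at most

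$$3\sqrt{((1+\alpha)n+\alpha b)/(n-k\alpha)}.\tag{8}$$

## 3. Illustration

The prosody data analysed in [13] have $n=30902$ and $k=309$. The fitted parameters are $(\alpha,\theta)=(0.393,3.506)$ and $(\alpha,b)=(0.393,8.959)$. Under the PD prior the exact posterior mean is known from [14] to be $(k+\theta/\alpha)\{(\theta+n+\alpha)_m/(\theta+n)_m-1\}$. Table 1 compares it with the inference based on the limit.

**Table 1.** *Prosody data under the PD prior. The last two columns are from Table 7 of [13].*

| $m$ | Exact mean | Asymptotic estimate | Asymptotic 95% c.i. |
|---|---|---|---|
| $20n$ | 734 | 1032 | (919, 1151) |
| $40n$ | 1050 | 1356 | (1206, 1512) |
| $80n$ | 1470 | 1780 | (1584, 1985) |
| $100n$ | 1632 | 1943 | (1729, 2167) |

Even with three million additional observations, the interval based on $m^\alpha S$ excludes the exact posterior mean. Under the PD prior the centring can be corrected by a finer normalization [14], but no such correction was available in [13] for the normalized GG prior. Theorem 1(i) supplies a correctly centred substitute, $\Lambda_m-U^\alpha$, for the whole PG class.

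For exact draws, (7) and (8) show that fewer than $3.01$ trials are needed on average under the PD prior, and fewer than $3.6$ under the normalized GG prior, for every $m$. These figures are evaluations of formulae. We do not report an implementation, and our cost bounds do not address floating point precision.

## Appendix

The letter $C$ denotes positive constants depending only on $\alpha$ and $l$, and $\asymp$ denotes two-sided bounds with such constants. By Theorem 1.1 in Bobkov et al. [3], a log-concave law on the integers with variance $\sigma^2$ has all its probabilities bounded by $2/\sqrt{1+4\sigma^2}\le1/\sigma$. Hence, for $\beta\ge1$,

$$\max_i{\rm nb}(i;\beta,q)\le\frac{1-q}{\sqrt{\beta q}},\qquad\max_i{\rm po}(i;\mu)\le\frac1{\sqrt\mu},\qquad\sup\gamma_\beta\le\frac1{\sqrt\beta}.\tag{9}$$

The third bound follows from the first as $q\to1$. The two maxima are attained at explicit modes, so they can be computed at bounded cost.

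We begin with two lemmas for Proposition 1. Let $\mathbb H$ be the upper half-plane, and put

$$P(z)=1-\sum_{i=1}^lp_iz^i,\qquad g(z)=\frac{P(z)-(1-z)^\alpha}{z^{l+1}},\qquad\kappa(z)=\log\frac{g(z)}{g(q)}.$$

For $|z|<1$ we have $g(z)=\sum_{i>l}p_iz^{i-l-1}$. Thus $\Sigma_j'=\Sigma_j-j(l+1)$ satisfies $\mathbb E[(z/q)^{\Sigma'_j}]=e^{j\kappa(z)}$. The first lemma says that $\Sigma_j'$ is a generalized negative binomial convolution in the sense of Bondesson [4].

**Lemma 1.** *There is a finite measure $\rho$ on $(1,\infty)$, not depending on $q$, such that $\rho((1,1+y])\asymp\min(y^\alpha,1)$ and*

$$\kappa(z)=-\int\log\frac{x-z}{x-q}\,\rho(dx),\qquad z\in\mathbb C\setminus[1,\infty).$$

*Proof.* Writing $p_i$ as a Beta integral gives

$$g(z)=\frac{\sin\pi\alpha}{\pi}\int_0^1\frac{u^{l-\alpha}(1-u)^\alpha}{1-uz}\,du .$$

So $\arg g$ is harmonic on $\mathbb H$ with values in $(0,\pi)$. It extends continuously to $\mathbb R$ and vanishes on $(-\infty,1]$. For $x>1$ its boundary value satisfies

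$$\cot\arg g(x)=\frac{P(x)(x-1)^{-\alpha}-\cos\pi\alpha}{\sin\pi\alpha}.$$

The right side is strictly decreasing, because $(x-1)P'(x)-\alpha P(x)=-(l+1)p_{l+1}x^l$. Hence $\pi\rho((1,x])=\arg g(x)$ defines a finite measure, and $P(1)>0$ gives the stated order of magnitude.

The imaginary parts of the two sides of the asserted identity are bounded harmonic functions on $\mathbb H$ with the same boundary values, so they agree. Both sides are analytic on the slit plane and vanish at $q$. ∎

Use polar coordinates $z=q+re^{\mathrm i\phi}$, $0<\phi<\pi$, on $\mathbb H$, and define

$$\eta=\log\frac zq,\qquad\xi=\frac{\operatorname{Im}\kappa}{\operatorname{Im}\eta}>0,\qquad I=\xi\operatorname{Re}\eta-\operatorname{Re}\kappa,\qquad H=r\,\partial_rI.$$

Thus $\kappa+I=\xi\eta$. Part (b) below is modelled on the representations of the Gaussian law by Box and Muller [5] and of the stable law by Kanter [20], which also use a uniform angle and an exponential variable.

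**Lemma 2.** *(a) Along each ray, $I$ increases from $0$ to $\infty$. Moreover $H>0$ and $|\nabla\log H|\le6/\operatorname{Im}z$.*

*(b) Let $\Phi$ be uniform on $(0,\pi)$, let $\mathcal E$ be an independent standard exponential variable, and let $Z=q+Re^{\mathrm i\Phi}$ solve $jI(Z)=\mathcal E$. Then $\lfloor j\xi(Z)\rfloor\overset d=\Sigma_j'$.*

*Proof.* (a) Put $s=z-q$. Differentiation gives

$$H=\frac{|\eta|^2}{\operatorname{Im}\eta}\operatorname{Im}\frac{s\kappa'}{\eta}+\frac{|\eta|^2\operatorname{Im}\kappa}{(\operatorname{Im}\eta)^2}\operatorname{Im}\Big(-\frac{s\eta'}{\eta}\Big).\tag{10}$$

We have $\eta=\int_0^1s(q+us)^{-1}du$. The argument of the integrand decreases strictly from $\phi$ to $\arg(s\eta')>0$. Also $s\kappa'=\int s(x-z)^{-1}\rho(dx)$, and this integrand has argument in $(\phi,\pi)$. Therefore

$$0<\arg(s\eta')<\arg\eta<\phi<\arg(s\kappa')<\pi.$$

So every imaginary part in (10) is a positive harmonic function on $\mathbb H$, and $H>0$.

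By Harnack's inequality, a positive harmonic function $h$ on $\mathbb H$ satisfies $|\nabla\log h|\le1/\operatorname{Im}z$. It follows also that $|\nabla\log|\eta||\le|\eta'|/\operatorname{Im}\eta\le1/\operatorname{Im}z$. The two terms of (10) thus have logarithmic gradients at most $4/\operatorname{Im}z$ and $6/\operatorname{Im}z$, which gives the bound for their sum.

As $r\to0$, $\xi$ stays bounded and $I\to0$. For large $r$ we have $I\ge-\operatorname{Re}\kappa$, which tends to $\infty$ because $g(z)\to0$.

(b) Fix an integer $d\ge1$, let $\Omega=\{z\in\mathbb H:j\xi<d\}$, and consider the one-form

$$\omega=\operatorname{Im}\Big\{e^{-jI}\big(1-e^{-(d-j\xi)_+\eta}\big)\frac{dz}{z-q}\Big\}.$$

It vanishes off $\Omega$. On $\Omega$,

$$\omega=e^{-jI}d\phi-\operatorname{Im}\frac{\Psi(z)\,dz}{z-q},\qquad\Psi(z)=e^{j\kappa(z)}(q/z)^d.$$

The second term is closed, so the exterior derivative of $\omega$ on $\Omega$ is $\partial_r(e^{-jI})\,dr\wedge d\phi$.

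The functions $\eta$, $\xi$ and $I$ extend smoothly from $\mathbb H$ to $(-\infty,1)\setminus\{0\}$. At each point of $[1,\infty)$ we have $\xi\to\infty$. For $x>1$ this holds because $\operatorname{Im}\kappa\to\pi\rho((1,x])>0$. At $1$ it follows from Fatou's lemma and $\int(x-1)^{-1}\rho(dx)=\infty$. Thus $\omega$ vanishes near $[1,\infty)$, and for small $\varepsilon$ it is Lipschitz on the closure of

$$\mathbb H_\varepsilon=\{z\in\mathbb H:|z|>\varepsilon,\ \varepsilon<|z-q|<1/\varepsilon\}.$$

The pair $(R,\Phi)$ has density $-\pi^{-1}\partial_re^{-jI}$. Green's theorem therefore gives

$$\lim_{\varepsilon\to0}\int_{\partial\mathbb H_\varepsilon}\omega=-\pi\,\mathbb P[j\xi(Z)<d].$$

We now compute the boundary integral. The real segments contribute nothing, since on $(-\infty,1)\setminus\{0,q\}$ the angle $\phi$ is locally constant and $\Psi$ is real. The small arc about $q$ contributes $O(\varepsilon)$, since $\eta=O(\varepsilon)$ there. The large arc contributes $o(1)$, since $\Psi\to0$ uniformly and $e^{-jI}\to0$ boundedly.

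It remains to treat the arc about $0$, which is traversed clockwise. Near $0$ we have $\operatorname{Im}\kappa=O(\operatorname{Im}z)$ and $\arg z\ge\operatorname{Im}z/|z|$. So $\xi\to0$, and the arc lies in $\Omega$ for small $\varepsilon$. The term $e^{-jI}d\phi$ contributes $O(\varepsilon)$. By conjugation symmetry the other term contributes

$$\pi\operatorname*{Res}_{z=0}\frac{\Psi(z)}{z-q}=\pi\operatorname*{Res}_{u=0}\frac{\mathbb E[u^{\Sigma'_j-d}]}{u-1}=-\pi\,\mathbb P[\Sigma_j'<d].$$

Hence $\mathbb P[j\xi(Z)<d]=\mathbb P[\Sigma'_j<d]$ for every $d\ge1$. ∎

*Proof of Proposition 1.* We must draw $Z$ exactly without solving $jI(Z)=\mathcal E$. We first find the scale of $R$, then bracket $R$, and finally resample it within the bracket.

Put $I_*(r)=I(q+\mathrm ir)$ and $\bar q=1-q$. By Lemma 1,

$$I_*(r)=\frac{\log(1+r^2/q^2)}{2\arctan(r/q)}\int\arctan\frac r{x-q}\,\rho(dx)+\frac12\int\log\Big(1+\frac{r^2}{(x-q)^2}\Big)\rho(dx).$$

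Both integrands are positive and decreasing in $x$. Up to constant factors we may therefore replace $\rho(dx)$ by $(x-1)^{\alpha-1}dx$ on $(1,2)$. For $0<r\le2$ this yields

$$I_*(r)\asymp r(r+\bar q)^{\alpha-1}\log(1+r/q)+r^2(r+\bar q)^{\alpha-2}\asymp\chi(r),$$

where $\chi$, together with a scale $r_0$, is defined by

$$\begin{aligned}\chi(r)&=\min(r^\alpha,r^2\bar q^{\,\alpha-2}),&r_0&=\max(j^{-1/\alpha},j^{-1/2}\bar q^{\,1-\alpha/2})&&\text{if }q\ge1/2,\\ \chi(r)&=r\log(1+r/q),&r_0&=\{j\log(1+(jq)^{-1/2})\}^{-1}&&\text{if }q<1/2.\end{aligned}$$

In both cases $r_0<2$, the ratio $\chi(r)/r^\alpha$ is nondecreasing, and $j\chi(r_0)\asymp1$. To check the last claim, note that $j\chi(r_0)=1$ in the first case. In the second it equals $\log(1+u^2/\log(1+u))/\log(1+u)$ with $u=(jq)^{-1/2}$, and this function has limits $1$ and $2$ at $0$ and $\infty$.

For $r>2$ we have both $I_*(r)\ge I_*(2)$ and $I_*(r)\ge\frac12\rho((1,2])\log(1+r^2/4)$. Combining these estimates,

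$$jI_*(r)\le C(r/r_0)^\alpha\quad(r\le r_0),\qquad jI_*(r)\ge C^{-1}\log(r/r_0)\quad(r\ge r_0).$$

Integrate the gradient bound of Lemma 2(a) along circles centred at $q$. It shows that $H$, and hence $I$, changes by a factor of at most $\Delta=(2/\sin\Phi)^6$ between the angles $\pi/2$ and $\Phi$. So $\mathcal E/\Delta\le jI_*(R)\le\Delta\mathcal E$, and

$$|\log(R/r_0)|\le C\Delta(\mathcal E+1/\mathcal E).\tag{11}$$

Now draw $\Phi$ and $\mathcal E$, and for real $u$ set

$$z(u)=q+r_0e^{(u\sin\Phi)/6}e^{\mathrm i\Phi},\qquad A(u)=jI(z(u)),\qquad V=A^{-1}(\mathcal E).$$

Then $Z=z(V)$, and (11) gives $\mathbb E\log(2+|V|)\le C$. The functions $A$ and $A'$ are elementary and can be evaluated with at most $C$ operations. Compare $A$ with $\mathcal E$ at integers, first by doubling and then by bisection. This finds $u_0=\lfloor V\rfloor$ with $O(\log(2+|V|))$ evaluations, hence at bounded expected cost.

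Given $(\Phi,u_0)$, the variable $V$ has density proportional to $A'e^{-A}$ on $[u_0,u_0+1)$. Lemma 2(a) gives $|(\log A')'|\le1$. So, with $\mu=A'(u_0)/e$, we have $\mu\le A'\le e^2\mu$ on this interval. Discard $\mathcal E$, propose $u$ on the interval with density proportional to $e^{-\mu u}$, and accept it with probability

$$\frac{A'(u)}{e^2\mu}\exp\{A(u_0)-A(u)+\mu(u-u_0)\}\le1.$$

A proposal succeeds with probability

$$\frac{1-e^{A(u_0)-A(u_0+1)}}{e^2(1-e^{-\mu})}\ge e^{-2}.$$

The accepted $u$ has the conditional law of $V$. By Lemma 2(b), $j(l+1)+\lfloor j\xi(z(u))\rfloor$ has the law of $\Sigma_j$. ∎

It follows that $(B_1,\dots,B_l,J,L)$ can be drawn under $\mathsf P_{\lambda,q}$ at expected cost $C$, uniformly in $\lambda$ and $q$. One draws the Poisson variables $B_1,\dots,B_l$ and $\sum_{i>l}B_i$, the last with mean $\lambda q^{l+1}g(q)$, and then obtains $\sum_{i>l}iB_i$ from Proposition 1. By Wald's identity, it remains only to bound expected numbers of trials.

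Both theorems use a continuous time embedding. For $\zeta>0$, let $\mathcal M(\zeta)$ be the following population. The old species have independent masses $G_{n_r-\alpha}$. Independently, the masses of the unseen species form a Poisson process with intensity $\zeta\alpha x^{-1-\alpha}e^{-x}dx/\Gamma(1-\alpha)$. The total mass is $W\overset d=\tau_\zeta+G_a$.

Each species is observed at the times of a Poisson process with rate equal to its mass. Let $\mathbf Y(t)$ be the configuration at time $t$, let $t_m$ be the time of the $m$-th observation, and put

$$\lambda_t=\zeta(1+t)^\alpha,\qquad q_t=t/(1+t).$$

**Lemma 3.** *(a) $\mathbf Y(t)$ has law $\mathsf P_{\lambda_t,q_t}$. Given $\mathbf Y(t)$, the masses multiplied by $1+t$ form the population $\mathcal M(\lambda_t)$ associated with the enlarged sample.*

*(b) We have $t_m=G_m/W$, with $G_m$ independent of the masses, and $t_m$ has density $(m/t)\,\mathsf P_{\lambda_t,q_t}(N=m)$. Given $t_m=t$, the configuration $\mathbf Y(t_m)$ has law $\mathsf P_{\lambda_t,q_t}(\cdot\,|\,N=m)$, and the second assertion of (a) still holds.*

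*(c) $\mathbb E[\lambda_{t_m}-\zeta]=\mathbb E[J(\mathbf Y(t_m))]\le m$.*

*Proof.* (a) A species of mass $x$ is seen $i$ times with probability ${\rm po}(i;tx)$. By the marking theorem, the initially unseen species that are seen $i$ times form independent Poisson processes, for $i\ge0$, with intensities

$$\frac{\zeta\alpha t^i}{i!\,\Gamma(1-\alpha)}x^{i-1-\alpha}e^{-(1+t)x}dx.$$

For $i\ge1$ this is $\lambda_tp_iq_t^i$ times the law of $G_{i-\alpha}/(1+t)$. For $i=0$, rescaling by $1+t$ gives the intensity in $\mathcal M(\lambda_t)$. The assertions for the old species follow from Poisson-Gamma conjugacy.

(b) Given the masses, the observation times form a Poisson process of rate $W$, independent of the successive labels. The density of $t_m$ is then $(m/t)\,{\rm po}(m;tW)$. Hence, given the masses,

$$\mathbb P[t_m\in dt,\ \mathbf Y(t_m)=\mathbf y]=\frac mt\,\mathbb P[\mathbf Y(t)=\mathbf y]\,dt\qquad\text{when }N(\mathbf y)=m.$$

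The factor $m/t$ involves neither the masses nor $\mathbf y$, so the claims follow from (a).

(c) The discovery times of new species form a Poisson process with mean function $\lambda_t-\zeta$. By marking, the discoveries after time $t$ are independent of all observations up to $t$. So $J(\mathbf Y(t))-(\lambda_t-\zeta)$ is a martingale in the filtration of the observations. Stop it at $t_m\wedge t$ and use monotone convergence. ∎

*Proof of Theorem 1.* (i) For the normalized GG prior with parameter $b$, Theorem 1 and Proposition 1 in [19] give the following description of the posterior, once their latent variable is shifted by $b^{1/\alpha}$. There is a variable $U$, with law (2) for $F=\delta_b$, given which the species proportions are the normalized masses of $\mathcal M(U^\alpha)$.

This conditional law does not involve $b$. A PG prior is the mixture of these priors over $b\sim F$, so the same description holds for it, with $U$ as in (2). Take $\zeta=U^\alpha$ and $S=(U/W)^\alpha$. Then $\lambda_{t_m}=\Lambda_m$, and (i) follows from Lemma 3(b) and (c).

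(ii) Exactness follows from (i). Fix $\zeta$ and put $c=a+\alpha\zeta\ge1$, so that $q=m/(m+c)$. Let $x=(1-q)/(1-q_t)$. By (4) and the inequality $1-x^\alpha\le-\alpha\log x$,

$$\frac{\mathsf P_{\lambda_t,q_t}(N=m)}{\mathsf P_{\lambda_t,q}(N=m)}=\Big(\frac{q_t}q\Big)^mx^{-a}e^{\zeta(1-x^\alpha)}\le\frac{q_t^m(1-q_t)^c}{q^m(1-q)^c}.$$

Multiply by $m/t$ and integrate, using Lemma 3(b) and $dt/t=dq_t/\{q_t(1-q_t)\}$. We obtain

$$\mathbb E\Big[\frac1{\mathsf P_{\Lambda_m,q}(N=m)}\,\Big|\,\zeta\Big]\le\frac{m!\,\Gamma(c)}{\Gamma(m+c)\,q^m(1-q)^c}\le3\sqrt{\frac{m(m+c)}c}.\tag{12}$$

The last step is Stirling's formula, with $\sqrt{2\pi}\,e^{1/(12m)+1/(12c)}<3$.

Given $\Lambda_m$, a trial succeeds with probability $\mathsf P_{\Lambda_m,q}(N=m)/\max_i{\rm nb}(i;a,q)$. By (9) this maximum is at most $c/\sqrt{am(m+c)}$. Together with (12), this bounds the expected number of trials by $3\sqrt{c/a}$.

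(iii) The law of the future number of new species depends only on the state $(a,\zeta)$. By Lemma 3(b), a batch of $m'$ observations with $J$ new species changes the state to $(a+m'-\alpha J,\Lambda_{m'})$. We use three stages, add up the values of $J$, and stop as soon as $m$ observations have been generated.

*Stage 1.* While $a<1$, use batches of size one. On the clock $\lambda_t$, the first new species appears at $\zeta+\mathcal E$ and the first old one at $\zeta e^{\alpha\mathcal E'/a}$, where $\mathcal E$ and $\mathcal E'$ are independent standard exponential variables. The smaller value is $\Lambda_1$, and it determines $J$. Each step raises $a$ by at least $1-\alpha$, so there are at most $\lceil1/(1-\alpha)\rceil$ steps.

*Stage 2.* If now $\alpha\zeta>a$, use one batch whose size $m'$ is the smaller of $\lceil\alpha\zeta\rceil$ and the number of remaining observations. Put $c=a+\alpha\zeta$ and $q=m'/(m'+c)$, and draw $\Lambda_{m'}$. Here the singletons absorb the constraint $N=m'$. A trial draws $\sum_{i\ge2}B_i$, $\sum_{i\ge2}iB_i$ and $\sum_rD_r$ under $\mathsf P_{\Lambda_{m'},q}$. It then chooses $B_1$ so that $N=m'$, and accepts with probability

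$$\frac{{\rm po}(B_1;\alpha\Lambda_{m'}q)}{\max_i{\rm po}(i;\alpha\Lambda_{m'}q)}.$$

The accepted $J$ has its law under $\mathsf P_{\Lambda_{m'},q}(\cdot\,|\,N=m')$. Since $\Lambda_{m'}\ge\zeta$ and $m'\le c\le2\alpha\zeta$, (9) and (12) bound the expected number of trials by

$$\frac{3(m'+c)}{\sqrt{\alpha\zeta c}}\le6\sqrt2.$$

*Stage 3.* Generate all remaining observations by (ii). If Stage 2 was skipped, at most $3\sqrt2$ trials are needed on average. Otherwise $m'=\lceil\alpha\zeta\rceil$, and the new state $(a',\zeta')$ satisfies $a'\ge(1-\alpha)m'$. By Lemma 3(c), $\mathbb E[\alpha\zeta']\le\alpha\zeta+m'\le2m'$. Part (ii) and Jensen's inequality then bound the expected number of trials by $3\sqrt{1+2/(1-\alpha)}$. ∎

Theorem 2 needs one more estimate.

**Lemma 4.** *Let $f_W$ be the continuous density of $\tau_\zeta+G_a$, and let $c=a+\alpha\zeta$. If $a\ge1-\alpha$ and $c\le w\le c+1$, then $\sqrt w\,f_W(w)\ge1/C$.*

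*Proof.* It suffices to show that every sequence of admissible triples $(a,\zeta,w)$ has a subsequence along which $\sqrt wf_W(w)$ stays away from zero.

Suppose first that $c$ is bounded, and pass to a limit $(a',\zeta',w')$, with $\tau_0=0$. We have $f_W(w)=\mathbb E\gamma_a(w-\tau_\zeta)$, and $(a,x)\mapsto\gamma_a(x)$ is lower semicontinuous. Hence $\liminf f_W(w)\ge\mathbb E\gamma_{a'}(w'-\tau_{\zeta'})>0$.

Suppose next that $c\to\infty$. The variable $W$ is infinitely divisible with positive jumps. It has mean $c$, variance $\sigma^2\in[(1-\alpha)c,c]$ and third cumulant at most $2c$. So its characteristic function $\varphi$ satisfies $e^{-\mathrm iuw/\sigma}\varphi(u/\sigma)\to e^{-u^2/2}$.

The function $\operatorname{Re}(1-\mathrm iu)^\alpha-1$ is positive for $u\ne0$, of order $u^2$ at zero and of order $|u|^\alpha$ at infinity. It therefore dominates a positive multiple of $\log(1+u^2)$. This gives $|\varphi(u)|\le(1+u^2)^{-\delta c}$ for some $\delta=\delta(\alpha)>0$, and so $|\varphi(u/\sigma)|\le(1+\delta u^2)^{-1}$ once $\delta c\ge1$. By Fourier inversion and dominated convergence, $\sqrt wf_W(w)\ge\sigma f_W(w)\to(2\pi)^{-1/2}$. ∎

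*Proof of Theorem 2.* (i) The observed partition has $m!/(\prod_rD_r!\prod_i(i!)^{B_i}B_i!)$ extensions with configuration $\mathbf y$. By (1), the left side of (6) is therefore proportional to $v(\mathbf y)\mathcal R_\beta$, where $\beta=a+m-\alpha J$ and $T=s^{-1/\alpha}$.

Put $u=\lambda^{1/\alpha}$. Since $\tau_\lambda/u$ has density $e^{\lambda-ux}f_\alpha(x)$,

$$\mathbb E\gamma_\beta(uT-\tau_\lambda)=e^{\lambda-uT}u^{\beta-1}\mathcal R_\beta=e^{\lambda-uT}u^{a+m-1}\lambda^{-J}\mathcal R_\beta.$$

Multiplying by (4) proves (6).

(ii) Fix $S$ and put $s_0=(\alpha S)^{1/(1-\alpha)}$. The function $w\mapsto w-a-\alpha Sw^\alpha$ is convex, is negative on $[0,a]$, and has derivative less than one. Since $\alpha Sw^\alpha\le(1-\alpha)s_0+\alpha w$, its unique positive root is at most $\bar w=s_0+a/(1-\alpha)$. Bisection thus finds, in $O(\log(2+\bar w))$ steps, a number $w\le\bar w$ with

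$$0\le w-a-\alpha Sw^\alpha\le1 .$$

Because $(1-\alpha)n\le a\le n$,

$$w/a\le C(1+s_0/n),\qquad\log(2+\bar w)\le C\{\log(n+1)+s_0/n\}.\tag{13}$$

Set $\zeta=Sw^\alpha$, $t=m/w$, $\lambda=\lambda_t$ and $q=q_t$. Then $(\lambda/S)^{1/\alpha}=w+m$. Put $\beta_0=a+(1-\alpha)m$, and assume for now that $\beta_0\ge1$.

A trial draws $(B_1,\dots,B_l,J,L)$ under $\mathsf P_{\lambda,q}$ and an independent $\tau_\lambda$. It rejects if $L>m$, and otherwise accepts with probability

$$\frac{{\rm nb}(m-L;a,q)}{\max_i{\rm nb}(i;a,q)}\,\sqrt{\beta_0}\ \gamma_{a+m-\alpha J}(w+m-\tau_\lambda).$$

This is at most one by (9), since $J\le L\le m$. By (6) the accepted vector has the required conditional law. Given this vector, $(D_r)$ is Dirichlet-multinomial with total $m-L$ and parameters $n_r-\alpha$. Only the $k_l$ coordinates with $n_r\le l$ affect $M_{n,m}(1),\dots,M_{n,m}(l)$, and they are obtained by successive Beta-Binomial draws.

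A trial succeeds with probability $\sqrt{\beta_0}/\max_i{\rm nb}(i;a,q)$ times

$$\sum_{N(\mathbf y)=m}\mathsf P_{\lambda,q}(\mathbf y)\,\mathbb E\gamma_{a+m-\alpha J}(w+m-\tau_\lambda)=\frac{f_W(w)\,{\rm po}(m;m)}{1+t}.$$

To see this identity, consider in $\mathcal M(\zeta)$ the density of $(1+t)W$ on the event $N(\mathbf Y(t))=m$, at the point $w+m=(1+t)w$. Lemma 3(a) gives the left side, and conditioning on $W$ gives the right side. Both versions of the density are continuous, so they agree at every point.

By Lemma 4 and ${\rm po}(m;m)\ge1/(e\sqrt m)$, the expected number of trials is at most

$$C(1+t)\sqrt{mw/\beta_0}\ \max_i{\rm nb}(i;a,q).\tag{14}$$

If $a\ge1$, then $\beta_0\ge1$, and (9) bounds the maximum by $\{at(1+t)\}^{-1/2}$. So (14) is at most

$$C\sqrt{\frac{w(w+m)}{a\{a+(1-\alpha)m\}}}\le C\,\frac wa .$$

Together with (13), this proves (ii) when $a\ge1$.

If $a<1$, then $n<m_0=\lceil1/(1-\alpha)\rceil$. First run the algorithm with $m_0$ in place of both $m$ and $l$. Then $\beta_0\ge1$, and the output is the whole configuration of $m_0$ observations. Since $w\ge1-\alpha$, (14) is at most $C\sqrt w\le C(1+s_0/n)$.

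Arrange these observations in uniformly random order, which by exchangeability gives their correct joint law. If $m\le m_0$, keep the first $m$ of them. Otherwise add them to the sample, which now has $a\ge1$ and size at most $2m_0$. Then generate the remaining $m-m_0$ observations with the same $S$, by the case already proved. ∎
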